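# How Wide Must the Basis Be in Max-Norm Regularization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-norm is used to obtain low-rank estimates, and scalable solvers store a basis with $d$ columns in place of the estimate. We ask how large $d$ must be when the data already have rank $r$. For nuclear norm denoising, $d=r$ is exact. We show that the max-norm can instead turn a rank-one matrix into a matrix of full rank. We then determine the cost of a narrow basis. Over rank-$r$ data of every size, the worst normalized loss in objective value is $r^{-1}\exp(-(2\pi+o(1))\sqrt{d/r})$. Thus the width needed for accuracy $\varepsilon/r$ is $(1+o(1))\,r\log^2(1/\varepsilon)/(4\pi^2)$. The rank also increases on typical data. For $n\times n$ data with Gaussian factors of fixed rank and a penalty on the scale of the loss, the rank of the estimate tends to infinity but is $O(\log^2 n)$.

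## 1 Introduction

Low-rank models are commonly fitted by replacing the rank with a convex penalty, usually the nuclear norm or the max-norm [SRJ04]. Denoising with the nuclear norm shrinks the singular values [CCS10], so the estimate never has larger rank than the data. No such formula is available for the max-norm.

Shen, Xu and Li [SXL14] study max-norm regularized matrix decomposition of $Z\in\mathbb R^{p\times n}$:

$$\min_{X,E}\ \tfrac12\|Z-X-E\|_F^2+\tfrac{\lambda_1}{2}\|X\|_{\max}^2+\lambda_2h(E).\tag{1.1}$$

They list four noise models: $E=0$, and $h(E)$ equal to $\|E\|_F^2$, $\|E\|_{2,1}$ or $\|E\|_1$. Their online method writes $X=LR^\top$ and maintains a basis $L\in\mathbb R^{p\times d}$ in $O(pd)$ memory. They introduce $d$ as a bound on the intrinsic dimension of the data. They also note that the factorized problem matches (1.1) only when $d$ is large enough, without quantifying this.

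We ask whether low rank of the data makes a small $d$ large enough.

### 1.1 Contributions

**1)** We find the worst-case error of width $d$ on rank-$r$ data, including the constant in the exponent. The upper bound covers the first three noise models and does not depend on $p$, $n$, $\lambda_1$ or $\lambda_2$. The lower bound covers all four.

**2)** We show that exact equivalence can require $d=\min(p,n)$ for rank-one data, at every value of the parameters.

**3)** For Gaussian factors, we show that no constant width is exact, whereas width $O(\log^2n)$ is.

### 1.2 Related Works

The factorization in [SXL14] is of Burer–Monteiro type. For a linear objective with $m$ constraints, width $\sqrt{2m}$ is exact [Pat98]. For unit diagonal constraints, Mei et al. [MMMO17] bound the error of every local optimum by $O(1/d)$ times the range of the objective, and Wu [Wu26] gives dimension-free bounds in terms of the rank-width of the cost. These results concern linear objectives. Guarantees for strongly convex objectives [Zha22] take the rank of the solution as given.

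The closest question we know is that of McRae [McR24], who proves that nuclear norm regularized least squares has a low-rank solution under a restricted isometry property. We know of no earlier result of this kind for (1.1).

Our upper bounds use the decay of singular values for solutions of Sylvester equations, in the form proved by Beckermann and Townsend [BT17]. Giving different approximation degrees to different parts of such an equation also appears in [TW18]. The nodes in our lower bound are the tapered nodes of root-exponential rational approximation; see [TNW21]. Our replication of rows is suggested by the description of the max-norm through weighted nuclear norms; see [FSS12].

### 1.3 Roadmap

Section 2 derives the optimality conditions, and Section 3 gives a procedure for narrowing a basis. Section 4 states the theorems and outlines their proofs. Section 5 concludes. Appendix A contains the complete arguments.

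## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. The norms $\|\cdot\|_{2,1}$ and $\|\cdot\|_1$ sum the column norms and the absolute entries, respectively. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros, and logarithms are natural. The rows of $L$ and $R$, written as column vectors, are $\mathbf l_i$ and $\mathbf r_j$. The max-norm is

$$\|X\|_{\max}=\min\{\|L\|_{2,\infty}\|R\|_{2,\infty}:X=LR^\top\},$$

where the factors may have any width. Throughout, $\lambda_1,\lambda_2>0$.

To eliminate the noise variable, set

$$\Psi(Y)=\min_E\ \tfrac12\|Y-E\|_F^2+\lambda_2h(E),\qquad F(X)=\Psi(Z-X)+\tfrac{\lambda_1}2\|X\|_{\max}^2 .$$

Let $\mathrm{OPT}=\min F$. The factorized problem of [SXL14] has value

$$\mathrm{OPT}_d=\min\Big\{\Psi(Z-LR^\top)+\tfrac{\lambda_1}2\|L\|_{2,\infty}^2:\ L\in\mathbb R^{p\times d},\ R\in\mathbb R^{n\times d},\ \|R\|_{2,\infty}\le1\Big\}.$$

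When $E=0$, the minimizer of $F$ is the value of a proximal map at $Z$. It is therefore unique and continuous in $Z$. We record its standard optimality conditions.

**Proposition 1.** *Let $E=0$, and let $X\ne0$ be the minimizer. Put $k=\operatorname{rank}X$, $\tau=\|X\|_{\max}$ and $W=Z-X$. Then $X=LR^\top$ for factors of width $k$ with $\|L\|_{2,\infty}=\tau$ and $\|R\|_{2,\infty}=1$. There are nonnegative diagonal matrices $D=\operatorname{diag}(\xi_i)$ and $N=\operatorname{diag}(\eta_j)$, and a matrix $K$, such that*

$$WR=DL,\qquad W^\top L=NR,\qquad W=D^{1/2}KN^{1/2},\qquad\|K\|\le1.\tag{2.1}$$

*Moreover, $\xi_i>0$ implies $\|\mathbf l_i\|=\tau$, and $\eta_j>0$ implies $\|\mathbf r_j\|=1$.*

*Proof.* Take a factorization attaining the max-norm with least width, and scale it as stated. If one factor lacked full column rank, restricting both to its row space would reduce the width without changing $X$ or increasing any row norm. So the width is $k$.

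The matrix $G=\binom LR\binom LR^{\!\top}$ minimizes $\frac12\|Z-G_{12}\|_F^2$ over positive semidefinite matrices whose first $p$ diagonal entries are at most $\tau^2$ and whose other diagonal entries are at most $1$. Slater's condition holds. The KKT conditions give $D$ and $N$ with the stated complementary slackness and

$$\begin{pmatrix}D&-W\\-W^\top&N\end{pmatrix}\succeq0,\qquad \begin{pmatrix}D&-W\\-W^\top&N\end{pmatrix}\binom LR=0 .$$

These are equivalent to (2.1). ∎

**Remark 2.** For $E=0$, it follows that $\mathrm{OPT}_d=\mathrm{OPT}$ exactly when $d\ge\operatorname{rank}X$.

**Challenge.** By (2.1), a sample $\mathbf z_j$ has coefficients $\mathbf r_j=(L^\top L+\eta_jI)^{-1}L^\top\mathbf z_j$. This is also the update used in [SXL14]. Each sample has its own multiplier, so even collinear samples can have linearly independent coefficients. What survives of the low rank of $Z$ is the Sylvester equation

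$$NR+RL^\top L=Z^\top L.\tag{2.2}$$

The following result applies to equations of this form.

**Lemma 3** ([BT17], Theorem 2.1 and the proof of Corollary 4.2). *Let $A$ and $B$ be symmetric, with $A\succeq0$ and the spectrum of $B$ in $[a,b]$, where $0<a<b$. If $AY+YB$ has rank at most $r$, then for all $i\ge1$ and $m\ge0$,*

$$\sigma_{i+mr}(Y)\le4\exp\Big(-\frac{\pi^2m}{\log(16b/a)}\Big)\sigma_i(Y).$$

The bound in [BT17] involves the cross-ratio of $[-b,-a]$ and an interval $[0,M]$ containing the spectrum of $A$. That ratio is at most $b/a$. The lemma does not give a uniform bound for (2.2) directly, because $N$ and $L^\top L$ may both be arbitrarily ill-conditioned.

## 3 Algorithm

We split the basis into groups of comparable scale and narrow each group separately. Groups of smaller scale contribute less to the fit, so they receive fewer dimensions.

The procedure applies to the first three noise models. In each of them $\Psi$ is convex with a $1$-Lipschitz gradient, and $\nabla\Psi(Y)=Y\Theta$ for a diagonal matrix $\Theta$ with entries in $(0,1]$. These entries are, respectively,

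$$1,\qquad 2\lambda_2/(1+2\lambda_2),\qquad \min(1,\lambda_2/\|\mathbf y_j\|).$$

Fix any $L$. Let $R$ minimize $\Psi(Z-LR^\top)$ subject to $\|R\|_{2,\infty}\le1$, and put $W=\nabla\Psi(Z-LR^\top)$. The KKT conditions can be written as

$$W^\top L=\Theta NR,\tag{3.1}$$

with $N$ diagonal and nonnegative. Cancelling $\Theta$ gives (2.2) again.

**Algorithm 1 (Narrowing a basis).** The input is $L\ne0$, the corresponding $R$ and $N$, a rank bound $r$, and an integer $q\ge1$.

1. Rotate $L$ and $R$ together so that $S=L^\top L$ is diagonal. Put $b_j=e^{-jq}\|L\|_F^2/r$ for $0\le j\le q$.
2. Retain every coordinate $i$ with $S_{ii}>b_0$.
3. For $0\le j<q$, let group $j$ contain the coordinates with $b_{j+1}<S_{ii}\le b_j$. Let group $q$ contain those with $S_{ii}\le b_q$. Write $L_j,R_j,S_j$ for the corresponding submatrices.
4. In group $j$, retain the span of the leading $(m_j+1)r$ right singular vectors of $Y_j$, where
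$$Y_j=(N+b_jI)^{1/2}R_j,\qquad m_j=\Big\lceil\frac{q(q+3)(q-j)}{2\pi^2}\Big\rceil .$$
Retain the whole group if it is smaller than this.
5. Return $(LO,RO)$, where the columns of $O$ form an orthonormal basis of the retained space.

The procedure does not increase any row norm. It therefore preserves feasibility and does not increase the penalty.

## 4 Theoretical Analysis and Proof Sketch

### 4.1 Assumptions

**(A1)** The data matrix has rank at most $r$.

**(A2)** The noise model is $E=0$, $h=\|\cdot\|_F^2$ or $h=\|\cdot\|_{2,1}$.

### 4.2 Main Results

For a fixed noise model, define the worst normalized error per entry by

$$\Delta(r,d)=\sup\frac{\mathrm{OPT}_d-\mathrm{OPT}}{pn\,\|Z\|_{\max}^2}.$$

The supremum is over all $p,n,\lambda_1,\lambda_2$ and all nonzero $Z$ satisfying (A1).

**Theorem 4 (The cost of a narrow basis).** *There are absolute constants $c,C>0$ such that, under (A2) and for $t=d/r\ge7$,*

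$$c\,t^{-9}e^{-2\pi\sqrt t}\ \le\ r\,\Delta(r,d)\ \le\ e^{-2\pi\sqrt t+Ct^{1/4}}.$$

*Consequently, as $\varepsilon\to0$ and uniformly in $r$, the least $d$ with $\Delta(r,d)\le\varepsilon/r$ is*

$$(1+o(1))\,\frac{r}{4\pi^2}\log^2\frac1\varepsilon .$$

*The lower bound also holds for $h=\|\cdot\|_1$.*

The upper bound extends to data that are only close to rank $r$.

**Corollary 5.** *Let $E=0$, let $Z$ be arbitrary, and let $\tau$ be the max-norm of the minimizer. For $t=d/r\ge7$,*

$$\mathrm{OPT}_d-\mathrm{OPT}\le\frac{pn\tau^2}{r}e^{-2\pi\sqrt t+Ct^{1/4}}+2\tau\sqrt{pn}\,\sigma_{r+1}(Z).$$

The next two theorems concern exact equivalence.

**Theorem 6 (From rank one to full rank).** *For each of the four noise models and all $p,n,\lambda_1,\lambda_2$, there is a rank-one $Z\in\mathbb R^{p\times n}$ for which $F$ has a unique minimizer, of rank $\min(p,n)$.*

**Theorem 7 (Gaussian factors).** *Fix $r\ge1$ and $\lambda>0$. Let $Z=UV^\top$, where $U,V\in\mathbb R^{n\times r}$ have independent standard normal entries. Take $E=0$ and $\lambda_1=\lambda n^2$. There are $c,C>0$, depending only on $r$ and $\lambda$, such that with probability tending to one the minimizer satisfies*

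$$c\log\log n\le\operatorname{rank}X\le C\log^2n .$$

**Remark 8.** Theorem 7 uses the clean data model from the experiments of [SXL14], with a larger penalty. At $\lambda_1=\lambda n^2$, the loss and the penalty have the same order. By Remark 2, the theorem bounds the width at which the factorized problem becomes exact.

### 4.3 Proof Outline

**Stage I.** We apply Lemma 3 within each group of Algorithm 1. The matrix $Y_j$ controls both the linear and the quadratic change in the loss. This gives the upper bound in Theorem 4, and Corollary 5.

**Proposition 9.** *Under (A1) and (A2), Algorithm 1 returns factors of width at most $r(q+3)^4/(4\pi^2)$, and*

$$\Psi(Z-LOO^\top R^\top)\le\Psi(Z-LR^\top)+\frac{16e^{-q^2}}r\|L\|_F^2\|R\|_F^2 .$$

**Stage II.** We solve (2.1) explicitly for rank-one data, with a Cauchy matrix as the coefficient matrix.

**Proposition 10.** *For every $k\ge1$, there are $\mathbf u,\mathbf v\in\mathbb R^k$, invertible $k\times k$ matrices $L,R$, and positive diagonal matrices $D,N$ such that (2.1) holds for $W=\mathbf u\mathbf v^\top-LR^\top$, and*

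$$\sigma_k(LR^\top)\ge\frac{e^{-\pi\sqrt k}}{6k},\qquad\|L\|_F^2\|R\|_F^2\le\frac{k^3}4,\qquad|u_i|\le3k^2\|\mathbf l_i\|,\qquad|v_j|\le2\|\mathbf r_j\|.$$

**Stage III.** These factors have unequal row norms, so complementary slackness fails. Replicating rows and columns restores it in the limit and completes Theorem 4.

**Stage IV.** We append ever smaller rows to a rank-one matrix. If a new row did not raise the rank of the solution, it would be fitted exactly. Equation (2.2) rules this out, which proves Theorem 6.

**Final Stage.** For Gaussian data, analytic continuation shows that no row can be fitted too accurately. Hence every multiplier in (2.1) is at least $n^{-O(1)}$. Both bounds in Theorem 7 follow from a quantitative form of this fact.

## 5 Conclusion

Max-norm regularization can raise the rank of its input without limit. On rank-$r$ data, however, the added directions matter little: a basis of width $O(r\log^2(1/\varepsilon))$ reaches accuracy $\varepsilon/r$, and the leading constant $1/(4\pi^2)$ is optimal. These results concern the best solution of a given width, not the convergence of a particular solver. We have not determined the exact order of the rank in Theorem 7, or whether the upper bound in Theorem 4 extends to $\ell_1$ noise.

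## A Proof Details

### A.1 Proof for Stage I

*Proof of Proposition 9.* At most $r$ diagonal entries of $S$ exceed $b_0=\operatorname{Tr}(S)/r$. The returned width is therefore at most

$$r+r\sum_{j=0}^q(m_j+1)\le r\Big(\frac{q^2(q+1)(q+3)}{4\pi^2}+2q+2\Big)\le\frac{r(q+3)^4}{4\pi^2}.$$

**Step 1.** By (2.2), $NR_j+R_jS_j=Z^\top L_j$. Let $P$ be the orthogonal projection onto the kernel of $Z^\top L_j$, which has codimension at most $r$. Then $NR_jP=-R_jS_jP$. Since $0\preceq S_j\preceq b_jI$,

$$\|Y_jP\|_F^2=\langle R_jP,\ R_j(b_jI-S_j)P\rangle\le b_j\|R_j\|_F^2 .$$

The matrix $Y_j(I-P)$ has rank at most $r$, so

$$\sum_{i>r}\sigma_i(Y_j)^2\le b_j\|R_j\|_F^2.\tag{A.1}$$

**Step 2.** The matrix $NY_j+Y_jS_j$ also has rank at most $r$. For $j<q$, apply Lemma 3 with $b/a=e^q$. Using $\log16<3$ and (A.1), we get

$$\sum_{i>(m_j+1)r}\sigma_i(Y_j)^2\le16e^{-q(q-j)}b_j\|R_j\|_F^2=16e^{-q^2}b_0\|R_j\|_F^2.\tag{A.2}$$

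For $j=q$, the same bound follows directly from (A.1).

**Step 3.** Let $Q=I-OO^\top$. It is block diagonal, with a zero block on the coordinates where $S_{ii}>b_0$ and a projection $Q_j$ on group $j$. By smoothness, the loss increases by at most

$$\langle W,LQR^\top\rangle+\tfrac12\|LQR^\top\|_F^2 .$$

By (3.1), the first term equals $\langle\Theta NRQ,RQ\rangle$, which is at most $\sum_j\|N^{1/2}R_jQ_j\|_F^2$. Also,

$$\|LQR^\top\|_F^2=\|S^{1/2}QR^\top\|_F^2\le\sum_jb_j\|R_jQ_j\|_F^2 .$$

The total increase is thus at most $\sum_j\|Y_jQ_j\|_F^2$. Summing (A.2) proves the claim. ∎

*Proof of the upper bound in Theorem 4.* Let $X$ minimize $F$, and put $\tau=\|X\|_{\max}$. From $F(X)\le F(Z)$ we get $\tau\le\|Z\|_{\max}$. If $X=0$, there is nothing to prove. Otherwise write $X=LR^\top$ with $\|L\|_{2,\infty}=\tau$ and $\|R\|_{2,\infty}=1$. Then $R$ is optimal for $L$, and $\|L\|_F^2\|R\|_F^2\le pn\tau^2$.

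Apply Proposition 9 with $q=\lfloor\sqrt{2\pi}\,t^{1/4}\rfloor-3$, which is at least $1$ for $t\ge7$. The width is at most $d$, and $q^2\ge2\pi\sqrt t-O(t^{1/4})$. ∎

*Proof of Corollary 5.* Take $L$ as above, and let $Z_r$ be a best rank-$r$ approximation of $Z$. Run Algorithm 1 with the coefficients that are optimal for $L$ and $Z_r$. The resulting product $X'$ satisfies

$$\tfrac12\|Z_r-X'\|_F^2-\tfrac12\|Z_r-X\|_F^2\le16e^{-q^2}pn\tau^2/r .$$

Replacing $Z_r$ by $Z$ adds $\langle Z-Z_r,X-X'\rangle$ to the left side. Both $X$ and $X'$ have nuclear norm at most $\tau\sqrt{pn}$, which gives the second term. ∎

### A.2 Proof for Stage II

*Proof of Proposition 10.* **Step 1.** For $1\le i,j\le k$, put

$$s_i=e^{2\pi(\sqrt i-\sqrt k)},\qquad N=\operatorname{diag}(s_i),\qquad v_i=\sqrt{s_i},\qquad R_{ij}=\frac{\sqrt{s_is_j}}{s_i+s_j}.$$

The matrix $R$ is a scaled Cauchy matrix with distinct nodes. It is symmetric and invertible, and $NR+RN=\mathbf v\mathbf v^\top$.

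Choose an orthogonal $O$ for which $D=ON^{-1/2}RNRN^{-1/2}O^\top$ is diagonal. Set $L=ON^{1/2}$ and $\mathbf u=O\mathbf 1$. Then $L^\top L=N$ and $L^\top\mathbf u=\mathbf v$, so

$$W^\top L=\mathbf v\mathbf v^\top-RN=NR,\qquad L^\top WR=RNR=L^\top DL .$$

Since $L$ is invertible, $WR=DL$. The matrix $K=D^{-1/2}WN^{-1/2}$ maps $N^{1/2}R$ to $D^{1/2}L$. These two matrices are invertible and have the same Gram matrix, so $K$ is orthogonal. This proves (2.1).

**Step 2.** We have $\|L\|_F^2\le k$, $\|R\|_F^2\le k^2/4$ and $\|\mathbf r_j\|\ge R_{jj}=1/2\ge v_j/2$. The entries of $N^{1/2}RN^{-1/2}$ lie in $(0,1)$, so $\|D\|\le k^2$. Row $i$ of $WR=DL$ reads

$$u_iR\mathbf v=(R^2+\xi_iI)\mathbf l_i .$$

Since $\|R\mathbf v\|\ge R_{kk}v_k=1/2$, it follows that $|u_i|\le3k^2\|\mathbf l_i\|$.

**Step 3.** The formula for the inverse of a Cauchy matrix gives

$$|(R^{-1})_{ij}|=4R_{ij}\,\omega_i\omega_j,\qquad\omega_i=\prod_{l\ne i}\frac{s_i+s_l}{|s_i-s_l|}=\prod_{l\ne i}\coth\big(\pi|\sqrt i-\sqrt l|\big).$$

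For $w>0$, put $g(w)=\log\coth(\pi w)=2\sum_{m\text{ odd}}e^{-2\pi mw}/m$. Termwise integration gives $\int_0^\infty g=\pi/8$ and $\int_0^\infty wg(w)\,dw\le1/16$. The function $x\mapsto g(|\sqrt i-\sqrt x|)$ increases before $i$ and decreases after it. Hence

$$\log\omega_i\le\int_0^\infty g(|\sqrt i-\sqrt x|)\,dx=\int_{-\sqrt i}^\infty2(\sqrt i+w)\,g(|w|)\,dw\le\frac\pi2\sqrt i+\frac18 .$$

Since $R_{ij}\le e^{-\pi|\sqrt i-\sqrt j|}$, we obtain

$$|(R^{-1}N^{-1/2})_{ij}|\le4\exp\Big(\tfrac14+\pi\sqrt k+\tfrac\pi2(\sqrt i-\sqrt j)-\pi|\sqrt i-\sqrt j|\Big)\le6e^{\pi\sqrt k}.$$

Therefore $\|(LR^\top)^{-1}\|=\|R^{-1}N^{-1/2}\|\le6ke^{\pi\sqrt k}$. ∎

### A.3 Proof for Stage III

*Proof of the lower bound in Theorem 4.* First let $E=0$. Put $k=\lfloor t\rfloor+2$, and take the direct sum of $r$ copies of Proposition 10. Keep the names $L,R,D,N,W$, and write $X=LR^\top$ and $Z=X+W$. Then $Z$ has rank $r$. The matrix $X$ has $rk\ge d+r$ singular values, each at least $\sigma=e^{-\pi\sqrt k}/(6k)$.

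**Step 1.** Fix $\epsilon>0$. Let $J$ be the isometry that replaces coordinate $i$ by $a_i=\lceil\|\mathbf l_i\|^2/\epsilon\rceil$ copies, each scaled by $a_i^{-1/2}$. Define $J'$ in the same way from the rows of $R$. For $M\in\{Z,X,W\}$, put $\hat M=JMJ'^\top$, and let $p\times n$ be the size of these matrices.

The rows of $JL$ and $J'R$ have norm at most $\sqrt\epsilon$. With the bounds on $\mathbf u$ and $\mathbf v$, this gives

$$\|\hat X\|_{\max}\le\epsilon,\qquad\|\hat Z\|_{\max}\le6k^2\epsilon .$$

As $\epsilon\to0$, we have $\epsilon p\to\|L\|_F^2$ and $\epsilon n\to\|R\|_F^2$. Thus

$$pn\|\hat Z\|_{\max}^2\le9r^2k^7+o(1).\tag{A.3}$$

**Step 2.** Form $\hat D$ and $\hat N$ by repeating the diagonal entries of $D$ and $N$ with the same multiplicities, without scaling. Then $\hat D^{-1/2}\hat W\hat N^{-1/2}=JKJ'^\top$ has norm at most one. Put $\gamma=(\operatorname{Tr}\hat D\operatorname{Tr}\hat N)^{1/2}$. For any $X'$, a factorization $X'=L'R'^\top$ attaining its max-norm gives

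$$\langle\hat W,X'\rangle\le\|\hat D^{1/2}L'\|_F\|\hat N^{1/2}R'\|_F\le\gamma\|X'\|_{\max}.$$

Moreover, $\epsilon\operatorname{Tr}\hat D\to\operatorname{Tr}(L^\top DL)$ and $\epsilon\operatorname{Tr}\hat N\to\operatorname{Tr}(R^\top NR)$. Both limits equal $\langle W,X\rangle$, so $\epsilon\gamma\to\langle W,X\rangle$.

**Step 3.** Consider the problem with data $\hat Z$ and $\lambda_1=\gamma/\epsilon$. For any $X'$, with $\tau'=\|X'\|_{\max}$,

$$\begin{aligned}F(X')-F(\hat X)&\ge\tfrac12\|X'-\hat X\|_F^2+\langle W,X\rangle-\gamma\tau'+\frac\gamma{2\epsilon}(\tau'^2-\epsilon^2)\\&\ge\tfrac12\|X'-\hat X\|_F^2+\langle W,X\rangle-\gamma\epsilon .\end{aligned}$$

The isometries preserve nonzero singular values. So if $\operatorname{rank}X'\le d$, the last expression is at least $r\sigma^2/2-o(1)$, uniformly in $X'$. Dividing by (A.3) and letting $\epsilon\to0$ gives

$$r\,\Delta(r,d)\ge\frac{e^{-2\pi\sqrt k}}{648\,k^9}.$$

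Since $k\le t+2$, this is the stated bound.

For the other three noise models, fix the instance and let $\lambda_2\to\infty$. Then $\Psi\to\frac12\|\cdot\|_F^2$ uniformly on bounded sets. Comparison with $X=0$ confines the minimizers to a bounded set independent of $\lambda_2$. Hence $\mathrm{OPT}$ and $\mathrm{OPT}_d$ converge to their values for $E=0$. ∎

### A.4 Proof for Stage IV

*Proof of Theorem 6.* First let $E=0$. Choose $\mathbf v\in\mathbb R^n$ with distinct positive entries, so close to one another that

$$\min_jv_j>\tau_0:=\frac{\sum_jv_j}{n+\lambda_1}.$$

We prove the following by induction on $m\le n$: there is $\mathbf u\in\mathbb R^m$ such that the solution for $\mathbf u\mathbf v^\top$ has rank $m$ and its residual $W$ has no zero column.

For $m=1$, take $\mathbf u=1$. The max-norm of a row is its $\ell_\infty$ norm. The solution is $\tau_0\mathbf 1^\top$, because its residual has positive entries that sum to $\lambda_1\tau_0$.

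Suppose the claim holds for some $m<n$, and append an entry $\epsilon$ to $\mathbf u$. At $\epsilon=0$, the solution is the previous one with a zero row appended. By continuity, as $\epsilon\downarrow0$ the first $m$ rows of the solution converge to independent vectors and the last row tends to zero. For small $\epsilon>0$, the residual still has no zero column.

Fix such a small $\epsilon$, and assume that the solution has rank $m$. Its last row is then a combination of the others with coefficients satisfying $\sum_i|a_i|<1$. In Proposition 1, $R$ has full column rank, so

$$\mathbf l_{m+1}=\sum_{i\le m}a_i\mathbf l_i,\qquad\|\mathbf l_{m+1}\|<\tau .$$

Thus $\xi_{m+1}=0$, and the last row of $W$ vanishes by (2.1). In other words, $\epsilon\mathbf v=R\mathbf l_{m+1}$. Equation (2.2) reads $NR=\mathbf v\mathbf u^\top L-RL^\top L$. The range of $R$ therefore contains $\mathbf v$ and is invariant under $N$.

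No column of $W$ vanishes, so every $\eta_j$ is positive. Consequently

$$1=\|\mathbf r_j\|=v_j\,\|(L^\top L+\eta_jI)^{-1}L^\top\mathbf u\| .$$

Since the $v_j$ are distinct, so are the $\eta_j$. By the Vandermonde determinant, $\mathbf v,N\mathbf v,\dots,N^{n-1}\mathbf v$ span $\mathbb R^n$. This contradicts $\operatorname{rank}R=m<n$. So the rank is $m+1$, and the induction is complete. If $p>n$, pad with zero rows.

The model $h=\|\cdot\|_F^2$ is the model $E=0$ with a rescaled $\lambda_1$. For the remaining two models, note that the solution $X$ for $E=0$ is homogeneous in $Z$. Scale $Z$ so that $\|Z-X\|_F<\lambda_2$. Then $F$ agrees near $X$ with the objective for $E=0$. By convexity, $X$ is its unique minimizer. ∎

### A.5 Finalizing the Proof

*Proof of Theorem 7.* Constants below depend only on $r$ and $\lambda$ and may change from line to line. Let $\mathbf u_i,\mathbf v_j\in\mathbb R^r$ be the rows of $U,V$. For any fixed $\rho$, the following hold with probability tending to one.

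- **(G1)** $\|U\|,\|V\|\le2\sqrt n$, and all $\|\mathbf u_i\|$ and $\|\mathbf v_j\|$ are at least $n^{-2}$.
- **(G2)** $\langle Z,X_0\rangle\ge n^2/2$, where $(X_0)_{ij}=\operatorname{sgn}(U_{i1}V_{j1})$.
- **(G3)** Every ball of radius $\delta\in[n^{-1/(2r)},1]$ whose center has norm at most $\rho$ contains at least $cn\delta^r$ of the $\mathbf u_i$, and at least as many of the $\mathbf v_j$.

The law of large numbers and a union bound give (G1). For (G2), $\langle Z,X_0\rangle/n^2\to2/\pi$ in probability. For (G3), use a grid of cubes whose side is a small constant times $n^{-1/(2r)}$. There are $O(\sqrt n)$ relevant cubes, each with expected count $\Omega(\sqrt n)$, so Chernoff's bound applies to all of them at once. Step 1 does not use (G3), and its constants determine our choice of $\rho\ge1$.

**Step 1: Normalization.** Comparing $F(X)$ with $F(0)$ gives $\tau\le C$. Comparing it with $F(X_0/(2+2\lambda))$ gives $\langle Z,X\rangle\ge F(0)-F(X)\ge cn^2$. In particular $X\ne0$. Apply Proposition 1, and put

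$$S=\frac{L^\top L}n,\quad T=\frac{R^\top R}n,\quad A=\frac{L^\top U}n,\quad B=\frac{R^\top V}n,\quad x_i=\frac{\xi_i}n,\quad y_j=\frac{\eta_j}n .$$

We have $\langle A,B\rangle\ge c$, $\|A\|_F\le2\tau$ and $\|B\|_F\le2$. Hence $\tau$, $\|A\|$ and $\|B\|$ all lie in $[c,C]$. Fix a constant $b\ge\tau^2\ge\|S\|$. By (2.1),

$$\mathbf r_j=(S+y_jI)^{-1}A\mathbf v_j,\qquad\mathbf l_i=(T+x_iI)^{-1}B\mathbf u_i.\tag{A.4}$$

**Step 2: The residual of a row as an analytic function.** Fix $i$. Let $a=\min(1,\|\mathbf u_i\|)$, and define

$$\phi(y)=\frac{\mathbf u_i-A^\top(S+yI)^{-1}\mathbf l_i}{\max(1,\|\mathbf u_i\|)} .$$

Then $|W_{ij}|\ge|\phi(y_j)^\top\mathbf v_j|$ and $\|\phi(\infty)\|=a$. The function $\phi$ is holomorphic and bounded by $C$ on the fixed domain

$$\Omega=\{y\in\mathbb C:\operatorname{dist}(y,[-b,0])>1/4\}\cup\{\infty\}.$$

Let $\mu$ be the maximum of $\|\phi\|$ on $[1,2]$, attained at $y_0$. The two-constants theorem [Ran95, §4.3] states that

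$$\|\phi(y)\|\le\mu^{\omega(y)}C^{1-\omega(y)},$$

where $\omega$ is the harmonic measure of $[1,2]$ in $\Omega\setminus[1,2]$. The function $\omega$ is positive and extends continuously to $[1,2]$ with value one. Evaluating at infinity gives

$$\mu\ge ca^\beta,\qquad\beta=1/\omega(\infty).$$

On a fixed complex neighborhood of $[1,2]$, we have $\omega\ge1-1/(8r\beta)$. On a smaller fixed neighborhood, Cauchy's estimate therefore gives

$$\|\phi'\|\le C\mu^{1-1/(8r\beta)}\le C\mu\,a^{-1/(8r)}.\tag{A.5}$$

**Step 3: Many columns see this residual.** There is a unit vector $\boldsymbol\theta$ with $\|A\boldsymbol\theta\|\ge\|A\|/2$ and $|\phi(y_0)^\top\boldsymbol\theta|\ge\mu/2$. To find one, bisect the angle between $\phi(y_0)$ and a leading right singular vector of $A$, signed so that the angle is at most $\pi/2$.

Put $g(y,\mathbf v)=\|(S+yI)^{-1}A\mathbf v\|$ and $\mathbf v_0=\boldsymbol\theta/g(y_0,\boldsymbol\theta)$. Then $g(y_0,\mathbf v_0)=1$ and $c\le\|\mathbf v_0\|\le C$. Choose $\rho$ at least as large as this last constant.

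For $y\in[1/2,3]$, the function $g$ is $C$-Lipschitz in $\mathbf v$, and $\partial_y\log g(y,\mathbf v_0)\le-1/(b+3)$. Hence there is a constant $C'$ such that, for small $\delta$ and $\|\mathbf v_j-\mathbf v_0\|\le\delta$,

$$g(y_0-C'\delta,\mathbf v_j)>1>g(y_0+C'\delta,\mathbf v_j).$$

Now $g$ decreases in $y\ge0$, and $g(y_j,\mathbf v_j)\le1$ with equality if $y_j>0$. It follows that $|y_j-y_0|\le C'\delta$. By (A.5),

$$|W_{ij}|\ge c\mu-C\delta\mu\,a^{-1/(8r)} .$$

Take $\delta=c_0a^{1/(8r)}$ with $c_0$ small. By (G1), $\delta\ge n^{-1/(2r)}$ for large $n$. By (G3), at least $cna^{1/8}$ columns then satisfy $|W_{ij}|\ge ca^\beta$ and $\eta_j\le3n$. Since $W_{ij}^2=\xi_iK_{ij}^2\eta_j$, we conclude that

$$\xi_i\sum_jK_{ij}^2\ge c\min(1,\|\mathbf u_i\|)^\kappa,\qquad\kappa=2\beta+1.\tag{A.6}$$

The same argument applies to the columns. For this, use $X^\top=(\tau R)(L/\tau)^\top$, which changes the multipliers only by factors $\tau^{\pm2}$.

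**Step 4: The upper bound.** Since $\|K\|\le1$, (A.6) and (G1) show that all $\xi_i$ and $\eta_j$ are at least some $\epsilon=n^{-C}$. Let $k=\operatorname{rank}X$; we may assume $k>r$.

The matrix $K$ maps $N^{1/2}R$ to $D^{1/2}L$. Both have rank $k$ and Gram matrix $L^\top WR$. Hence $\sigma_k(K)\ge1$, and so $\sigma_k(W)\ge\epsilon$. Since $W=Z-LR^\top$ and $\|R\|\le\sqrt n$,

$$\sigma_{k-r}(L)\ge\epsilon/\sqrt n .$$

On the other hand, (2.1) gives $(D-\epsilon I)L+L(R^\top R+\epsilon I)=ZR$. Lemma 3, with the interval $[\epsilon,n+\epsilon]$, yields

$$\sigma_{1+mr}(L)\le C\sqrt n\,e^{-cm/\log n}.$$

Together these imply $k\le C\log^2n$.

**Step 5: The lower bound.** By Step 4, $\|K\|_F^2\le\operatorname{rank}W\le k+r\le C\log^2n$. Let $w\in[n^{-1/(4r)},1/\log n]$. By (G3), at least $cnw^r$ rows satisfy $w/2\le\|\mathbf u_i\|\le w$. One of them has $\sum_jK_{ij}^2\le Cw^{-r-2}/n$. For this row, (A.6) gives

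$$x_i\ge cw^{\kappa+r+2}.$$

Its multiplier is positive, so $\|\mathbf l_i\|=\tau$. Also $\|T^{-1/2}B\|\le\|V\|/\sqrt n\le2$. By (A.4),

$$c\le\|\mathbf l_i\|\le2w\max_{s\in\operatorname{spec}T}\frac{\sqrt s}{s+x_i}.$$

The maximizing eigenvalue therefore satisfies $c(x_i/w)^2\le s\le Cw^2$. For large $n$, it lies in $(w^M,w]$, where $M=2(\kappa+r+2)$.

Apply this with $w=(\log n)^{-M^j}$ for every integer $j\ge0$ such that $M^j\le\log n/(4r\log\log n)$. The intervals are disjoint, and there are at least $c\log\log n$ of them. Each contains an eigenvalue of the $k\times k$ matrix $T$, so $k\ge c\log\log n$. ∎
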